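# Dimension-Free Risk Classification from Marginal Scores of Independent Gene-Sets under an Additive Liability Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-stage genetic risk models fit each gene-set separately and then combine the resulting scores. The separate fits are usually justified by a naive Bayes assumption, which generally fails under logistic and liability threshold models. We show that this assumption can be dispensed with when the gene-sets are independent in the population and the risk is an unknown nondecreasing function of a sum of gene-set effects. If the marginal risks are estimated with total $L_2$ error $\delta\le1$, replacing every gene-set by its estimated score loses at most a constant times $\delta\sqrt{\log(e/\delta)}$ in $L_1$, and this order is sharp. When genotype frequencies are known, we construct a second stage that uses $n$ individual-level records and estimates the joint risk with error of order $\delta\sqrt{\log(e/\delta)}+n^{-1/3}(\log n)^{7/2}$. The constants do not depend on the number of gene-sets, their sizes, the allele frequencies, the effect sizes or the link. The rate is minimax up to the power of $\log n$. Given accurate marginal scores, the joint problem therefore has essentially the sample complexity of univariate monotone regression. The bound is stable under small departures from additivity. Our guarantees concern sample size, and the second stage involves a non-convex search.

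**Keywords:** Gene-set analysis; Hoeffding decomposition; Liability model; Minimax rate; Naive Bayes; Risk prediction; Summary statistics

## 1. INTRODUCTION

Predicting a complex disease from genotypes requires combining many effects, some large and most very small. These effects are commonly estimated one region at a time. Separate fits are easy to distribute, and large studies often release only marginal summaries. A smaller cohort with individual-level records is then used to decide how the pieces should be combined. Two questions determine whether this practice is sound: how much information do the marginal fits discard, and how large must the second cohort be?

Minnier et al. (2015) developed such a procedure for non-linear gene-set effects. Their adaptive naive Bayes kernel machine estimates the marginal log odds of each gene-set in stage I and learns one weight per gene-set in stage II. They established root-$n$ consistency for finite rank kernels, and selection consistency, for a fixed number of gene-sets. Related two-stage methods include those of Fan et al. (2016), Mbatchou et al. (2021) and Chatterjee et al. (2025). In Minnier et al. (2015), the passage from marginal to joint effects rests on the naive Bayes (NB) assumption that gene-sets are independent given disease status. However, unlinked genes that act on a common liability generally become dependent once disease status is known. The authors appeal to the known robustness of NB classifiers (Domingos and Pazzani 1997), which leaves the size of the loss open.

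Existing theory for recovering joint effects from marginal ones covers special designs. Marginal moments identify the direction of a single index model with Gaussian or elliptical predictors (Brillinger 1983; Li and Duan 1989). They do so approximately for independent sub-Gaussian predictors when no coefficient dominates (Ai et al. 2014). The closest results concern noiseless linear threshold rules of uniform binary predictors, which are determined by their marginals (Chow 1961). O'Donnell and Servedio (2011) showed that, up to error $\epsilon$, all but polynomially many (in $1/\epsilon$) weights of such a rule can be taken proportional to the marginal effects. De et al. (2014) showed that marginal accuracy $\epsilon^{O(\log^2(1/\epsilon))}$ determines the rule to error $\epsilon$ among bounded functions, and that no polynomial accuracy suffices. Additive models with an unknown link can also be fitted jointly at optimal rates when the components are smooth and fixed in number (Horowitz and Mammen 2007). These results do not cover an arbitrary mixture of major loci, rare variants and polygenic background.

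In this paper, we answer both questions for independent gene-sets whose effects add on an unknown monotone scale. We first prove that marginal scores form a stable sufficient summary, with a sharp bound that is free of the number of gene-sets. Linear reweighting cannot always extract the information in these scores, so we introduce a different second stage. It pools the gene-sets at random into a few groups, recalibrates the pooled scores, and iterates. With known genotype frequencies, it needs about $\epsilon^{-3}$ individual-level records, up to logarithms, to reach error $\epsilon$ beyond that inherited from stage I. This holds for any number of gene-sets, and the exponent 3 cannot be lowered when the link is unknown.

Section 2 introduces the model. The two stages are presented in Sections 3 and 4, and their optimality in Section 5. Section 6 discusses limitations. Formal statements and proofs are in the appendices.

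## 2. ADDITIVE LIABILITY (AL) MODEL

Let $Y\in\{0,1\}$ denote disease status and let $\mathbf Z=(Z^{(1)},\dots,Z^{(M)})$ collect the genotypes of $M$ gene-sets. Each $Z^{(m)}$ takes values in a finite set of arbitrary size and has an arbitrary distribution $\mu_m$. Throughout, **the gene-sets are independent in the population**, so that $\mathbf Z\sim\mu=\mu_1\otimes\cdots\otimes\mu_M$. Linkage disequilibrium within a gene-set is unrestricted. We write $\|f\|_\alpha=\{E|f(\mathbf Z)|^\alpha\}^{1/\alpha}$, and $c,C$ denote positive absolute constants.

The risk $p(\mathbf Z)=P(Y=1\mid\mathbf Z)$ follows an *additive liability* (AL) model if

$$p(\mathbf Z)=g\Big\{\sum_{m=1}^M h^{(m)}(Z^{(m)})\Big\},\tag{1}$$

where the $h^{(m)}$ are arbitrary real functions and $g:\mathbb R\to[0,1]$ is nondecreasing. Both $g$ and the $h^{(m)}$ are unknown, and $g$ need not be continuous. Model (1) includes additive logistic kernel machine models with any kernels, as well as the liability threshold model (Falconer 1965) with any independent environmental noise.

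The marginal risk of the $m$th gene-set and its centered version are

$$r_m(Z^{(m)})=P(Y=1\mid Z^{(m)}),\qquad y_m=r_m-EY.$$

Under the NB assumption, $\sum_m\operatorname{logit}r_m$ is an optimal score. Under (1), even the best weighted score $\sum_m\gamma_m\operatorname{logit}r_m$ can be suboptimal.

For example, take two markers with genotypes $0,1,2$ of frequencies $\frac14,\frac12,\frac14$. Let the disease odds be $o(z_1)o(z_2)$, where $(o(0),o(1),o(2))=(1,10,90)$. The marginal odds are approximately $4.77$, $34.77$ and $299.0$, and $4.77\times299.0>34.77^2$. Ranking $(1,1)$ above $(0,0)$ requires $\gamma_1+\gamma_2>0$. The average score of $(0,2)$ and $(2,0)$ then exceeds the score of $(1,1)$, although their odds are $90$ and its odds are $100$. Hence no weights give the optimal ROC curve. We show next that this failure lies in the rule for combining the scores, since the scores themselves lose nothing.

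## 3. MARGINAL SCORES FOR SUMMARIZING THE GENE-SETS

Let $\hat r_1,\dots,\hat r_M$ be any stage I estimates, and set $\hat y_m=\hat r_m-\int\hat r_m\,d\mu_m$. We measure their total error by

$$\delta^2=\sum_{m=1}^M\|\hat y_m-y_m\|_2^2.\tag{2}$$

The $\hat r_m$ may be kernel machine fits. A simple alternative starts from an orthonormal basis $\psi_1,\dots,\psi_{d_m}$ of a subspace $V_m\subset L_2(\mu_m)$, such as the span of the constant and the leading kernel principal components. From $N$ randomly sampled subjects, put $\hat r_m=\sum_l\{N^{-1}\sum_iY_i\psi_l(Z_i^{(m)})\}\psi_l$. Each coefficient is unbiased and has variance at most $1/N$, so

$$E\delta^2\le\sum_{m=1}^M\Big\{\frac{d_m}{N}+\inf_{v\in V_m}\|r_m-v\|_2^2\Big\}.\tag{3}$$

When $V_m=L_2(\mu_m)$, there is no approximation error, and $\hat r_m$ is computed from the table of genotype counts among cases.

Define $\omega(x)=x\sqrt{\log(e/x)}$ for $0<x\le1$, with $\omega(0)=0$ and $\omega(x)=1$ for $x>1$. This function is concave and nondecreasing. In Appendix A.1 (Theorem 1), we show that under (1) there are univariate functions $\phi_1,\dots,\phi_M$ such that

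$$\Big\|p-g\Big\{\sum_{m=1}^M\phi_m(\hat y_m)\Big\}\Big\|_1\le20\,\omega(\delta).\tag{4}$$

Thus each gene-set can be replaced by one number, fitted without reference to the other gene-sets, while the model keeps its additive form and its link. The order $\omega(\delta)$ cannot be improved (Appendix B).

It matters that the errors enter (4) through their sum of squares. Replacing one gene-set at a time would give the sum of the individual errors, which can be as large as $\sqrt M\delta$. Inequality (4) also covers screening. Discarding a gene-set amounts to setting $\hat y_m=0$, so that it contributes $\operatorname{Var}(r_m)$ to $\delta^2$. No minimum signal condition is needed.

## 4. COMBINING MULTIPLE GENE-SETS BY RANDOM POOLING

Stage II uses a tuning sample of $n\ge3$ independent copies of $(Y,\mathbf Z)$, independent of stage I. We take the genotype frequencies $\mu_m$ to be known.

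### 4.1 Pooled Naive Bayes Scores

Direct use of (4) requires learning $M$ functions, and $M$ may far exceed $n$. Instead, assign each gene-set independently and uniformly to one of $J$ groups $B_1,\dots,B_J$. The groups are independent, and (1) is still an AL model when each group is treated as a single gene-set. It is therefore enough to approximate the marginal risks of the groups.

Let $f=\sum_{A\subset\{1,\dots,M\}}f_A$ be the orthogonal Hoeffding decomposition of a function of $\mathbf Z$. It satisfies $E(f\mid Z^{(m)},m\in B)=\sum_{A\subset B}f_A$. Define

$$H_B^kf=\sum_{A\subset B,\ |A|\ge k}f_A.$$

The centered marginal risk of group $B$ is

$$H_B^1p=\sum_{m\in B}y_m+H_B^2p.\tag{5}$$

The first term is an NB-type sum on the risk scale, and the second contains the interactions within $B$. A set $A$ falls inside a single group with probability $J^{1-|A|}$. Hence the expected value of $\sum_j\|H^2_{B_j}p\|_2^2$ is at most $\operatorname{Var}(p)/J\le1/(4J)$. Applying (4) to the groups and using the concavity of $\omega$, we obtain under (1)

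$$E\inf_{\phi_1,\dots,\phi_J}\Big\|p-g\Big\{\sum_{j=1}^J\phi_j\Big(\sum_{m\in B_j}\hat y_m\Big)\Big\}\Big\|_1\le20\,\omega\Big(\delta+\frac1{2\sqrt J}\Big),\tag{6}$$

where the expectation is over the grouping. The number of unweighted sums needed for a given accuracy thus does not depend on $M$.

### 4.2 Improved Pooling via Iteration

To reach error $\epsilon$, (6) calls for about $\epsilon^{-2}$ groups. Far fewer suffice if the interaction term in (5) is estimated from a preliminary fit. Split the tuning sample into $t_n$ disjoint folds of size $n_0=\lfloor n/t_n\rfloor$, fix an integer $K$, and start from $\hat p_0=1/2$. Round $t=1,\dots,t_n$ has three steps.

1. Draw a new random grouping $B_1,\dots,B_J$ and compute the corrected scores
$$U_j=\sum_{m\in B_j}\hat y_m+H^2_{B_j}\hat p_{t-1}.\tag{7}$$
The correction involves only a known function and the known distribution $\mu$.

2. Let $T_j$ be the point of the grid $\{-1,-1+1/K,\dots,1\}$ nearest to $U_j$, with ties broken by a fixed rule. Let $\mathcal Q_t$ be the finite class of risk functions
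$$q=\frac1K\sum_{k=1}^KI\Big\{\sum_{j=1}^J\phi_j(T_j)\ge s_k\Big\},\tag{8}$$
where the $\phi_j$ are arbitrary functions on the grid and $s_1,\dots,s_K\in\mathbb R$.

3. Let $\mathcal A_t$ consist of the sets $\{q>q'\}$ with $q,q'\in\mathcal Q_t$. Choose $\hat p_t\in\mathcal Q_t$ to minimize
$$D_t(q)=\max_{A\in\mathcal A_t}\Big|\int_Aq\,d\mu-\frac1{n_0}\sum_{i\in\text{fold }t}Y_iI(\mathbf Z_i\in A)\Big|.\tag{9}$$

The last step is the minimum distance method of Yatracos (1985). The final estimate is $\hat p=\hat p_{t_n}$.

The error of the correction in (7) is $H^2_{B_j}(p-\hat p_{t-1})$. We show in Appendix A.2 that random pooling contracts this error in $L_1$, even when it is concentrated on rare genotypes. Each round therefore halves the error carried over from the previous one.

### 4.3 Tuning Parameter Selection

With a sufficiently large absolute constant $c_0$, take

$$J=\lceil c_0(\log n)^5\rceil,\qquad K=\lceil n^{1/3}\rceil,\qquad t_n=\lceil\log_2n\rceil.\tag{10}$$

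These choices depend only on $n$, so $\delta$ need not be known. In Appendix A.3 (Theorem 2), we prove that under (1)

$$E\|\hat p-p\|_1\le C\big\{\omega(\delta)+n^{-1/3}(\log n)^{7/2}\big\}.\tag{11}$$

If $p$ is only within $L_1$ distance $\eta$ of an AL model, the bound increases by $C\eta(\log n)^{3/2}$.

## 5. OPTIMALITY ANALYSES

### 5.1 Size of the Tuning Sample

Consider all procedures that receive $\mu$, stage I estimates with error at most $\delta$, and $n$ tuning subjects. Let $\mathcal R(n,\delta)$ be their minimax expected $L_1$ error. The worst case is taken over $M$, product distributions $\mu$, AL models and admissible stage I estimates. Theorem 3 in Appendix B and (11) give, for $0\le\delta\le1$,

$$c\{\omega(\delta)+n^{-1/3}\}\le\mathcal R(n,\delta)\le C\{\omega(\delta)+n^{-1/3}(\log n)^{7/2}\}.\tag{12}$$

The lower bound $n^{-1/3}$ already holds for two gene-sets with exactly known marginal risks. Allowing any number of gene-sets costs at most a power of $\log n$.

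### 5.2 Summary Tables versus Individual-Level Data

Suppose each gene-set has at most $D$ genotypes, and stage I uses only the marginal tables of $N\ge n$ subjects. Under (1), inequalities (3) and (11) and Jensen's inequality yield

$$E\|\hat p-p\|_1\le C\big\{\omega\big(\sqrt{MD/N}\big)+n^{-1/3}(\log n)^{7/2}\big\}.$$

For even $D$ with $32\le MD\le N$, any estimator using the complete records of all $N+n$ subjects has worst-case error at least $c\sqrt{MD/N}$ (Theorem 3). Once $n^{-1/3}(\log n)^{7/2}\le\sqrt{MD/N}$, reducing the large study to its marginal tables increases the minimax error by a factor of at most $C\sqrt{\log\{eN/(MD)\}}$.

### 5.3 Assessment of Classification Accuracy

The upper bounds carry over to the usual measures of discrimination. The rule $I(\hat p>1/2)$ has excess misclassification probability at most $2\|\hat p-p\|_1$. If the prevalence is $\pi\in(0,1)$, the area under the ROC curve satisfies

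$$\operatorname{AUC}(p)-\operatorname{AUC}(\hat p)\le\frac{\|\hat p-p\|_1}{\pi(1-\pi)}.$$

To see this standard bound (Clémençon et al. 2008), let primes denote an independent subject. For any score $s$,
$$\operatorname{AUC}(s)-\tfrac12=\frac{E\{(p-p')\operatorname{sign}(s-s')\}}{4\pi(1-\pi)}.$$
If $\hat p$ ties or reverses a pair, then $|p-p'|\le|p-\hat p|+|p'-\hat p'|$, and the bound follows.

## 6. DISCUSSION

Fitting gene-sets separately can be justified without the NB assumption. For independent gene-sets acting on an additive liability, the marginal scores retain the joint risk up to the sharp error in (4). They can then be combined using a cohort whose size is unrelated to the number of gene-sets. Since linear weights can fail, the second stage must allow non-linear recalibration.

Several limitations remain. The proofs use independence between gene-sets, so linked regions must be merged, which makes stage I harder. We assume known genotype frequencies and random sampling from the population, and we have not treated case-control sampling. The minimization in (9) is non-convex, and we claim no polynomial time algorithm. The constant $c_0$ produced by the proof is very large, and we have not studied the procedure numerically. Lastly, the lower bound $n^{-1/3}$ uses the fact that the link is unknown. The upper bound (11) holds for the logistic link, but a faster rate may be possible when that link is given.

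## A. APPENDIX A: THEORETICAL JUSTIFICATION

### A.1 Stable sufficiency of the marginal scores

We prove a stronger form of (4), in which the square root is taken inside the expectation. The iteration needs this form. The first step adapts the use of Khintchine's inequality by Gotsman and Linial (1994).

**Theorem 1**

*Assume that the gene-sets are independent and that (1) holds. Let $T_m$ be any real function of $Z^{(m)}$, and put*

$$\Delta=E\Big[\Big\{\sum_{m=1}^M(y_m-T_m)^2\Big\}^{1/2}\Big].$$

*Then there are functions $\phi_1,\dots,\phi_M$ such that, for every $\ell\ge1$,*

$$\Big\|p-g\Big\{\sum_m\phi_m(T_m)\Big\}\Big\|_1\le19\sqrt\ell\,\Delta+e^{1-\ell}.\tag{A.1}$$

*In particular, the left side is at most $20\,\omega(\Delta)$.*

Taking $T_m=\hat y_m$ gives $\Delta\le\delta$, and hence (4).

**Proof**—For every $m$ and every possible value $t$ of $T_m$, draw a genotype $\zeta_m(t)$ from the law of $Z^{(m)}$ given $T_m=t$. Make these draws independently of each other and of $\mathbf Z$. Write

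$$X_m=h^{(m)}(Z^{(m)}),\quad X_m'=h^{(m)}\{\zeta_m(T_m)\},\quad S=\sum_mX_m,\quad S'=\sum_mX_m'.$$

It suffices to bound $E|g(S)-g(S')|$ by the right side of (A.1). Some realization of $\zeta$ does at least as well as this average, and we may then take $\phi_m=h^{(m)}\circ\zeta_m$.

We first reduce the problem to random signs. Put $v_m=(X_m+X_m')/2$ and $a_m=|X_m-X_m'|/2$. Let $\varepsilon_m$ be the sign of $X_m-X_m'$, with an independent fair sign used when $a_m=0$. Given $T_m$, the variables $X_m$ and $X_m'$ are exchangeable. Therefore the $\varepsilon_m$ are independent fair signs, independent of $\mathcal G=\sigma(T_m,v_m,a_m:m\le M)$.

With $v=\sum_mv_m$ and $W=\sum_ma_m\varepsilon_m$, we have $S=v+W$ and $S'=v-W$. Write $|a|=(\sum_ma_m^2)^{1/2}$. Since $E(W^2\mid\mathcal G)=|a|^2$ and $E(W^4\mid\mathcal G)\le3|a|^4$, Hölder's inequality gives $E(|W|\mid\mathcal G)\ge|a|/\sqrt3$. Moreover,

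$$|g(S)-g(S')|=g(v+|W|)-g(v-|W|)$$

is nondecreasing in $|W|$. The symmetry of $W$ and Chebyshev's association inequality now give

$$E\{Wg(S)\mid\mathcal G\}=\tfrac12E\{|W|\,|g(S)-g(S')|\mid\mathcal G\}\ge\frac{|a|}{2\sqrt3}E\{|g(S)-g(S')|\mid\mathcal G\}.$$

Let $u_m=E\{\varepsilon_mg(S)\mid\mathcal G\}$, which is nonnegative because $g$ is nondecreasing. With the convention $0/0=0$, we have shown that

$$E\{|g(S)-g(S')|\mid\mathcal G\}\le2\sqrt3\sum_m\frac{a_m}{|a|}u_m.\tag{A.2}$$

Next, we replace $a_m/|a|$ by a weight $b_m$ that involves only the $m$th gene-set. If $\sum_mP(a_m>0)\le2\ell$, set $b_m=I(a_m>0)$, so that $a_m/|a|\le b_m$ always. Otherwise, continuity provides a nonrandom $\tau>0$ such that $b_m=\min(a_m/\tau,1)$ satisfies $\sum_mEb_m^2=2\ell$. In this case, $a_m/|a|\le b_m$ for all $m$ unless $|a|<\tau$. By independence and the inequality $e^{-x}\le1-x/2$ on $[0,1]$,

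$$P(|a|<\tau)\le P\Big(\sum_mb_m^2<1\Big)\le e\prod_mEe^{-b_m^2}\le e^{1-\ell}.$$

In both cases, $0\le b_m\le1$ and $\sum_mEb_m^2\le2\ell$. Since $u_m\ge0$, (A.2) implies

$$E|g(S)-g(S')|\le2\sqrt3\sum_mE\{b_m\varepsilon_mg(S)\}+e^{1-\ell}.\tag{A.3}$$

We now bring in the marginal risks. The triple $(b_m,\varepsilon_m,Z^{(m)})$ is independent of the other gene-sets, so integrating them out replaces $g(S)$ by $r_m$. Also, $\varepsilon_m$ has mean zero given $(b_m,T_m)$. Thus

$$E\{b_m\varepsilon_mg(S)\}=E(b_m\varepsilon_mr_m)=E\{b_m\varepsilon_m(y_m-T_m)\}\le E(b_m|y_m-T_m|).\tag{A.4}$$

If $\Delta=0$, this proves (A.1), and letting $\ell\to\infty$ shows that the loss is zero.

Finally, suppose $\Delta>0$. We sum (A.4) using a standard truncation (cf. Johnson and Schechtman 1989). Put $x_m=|y_m-T_m|/(4\Delta)$ and $\Gamma=(\sum_mx_m^2)^{1/2}$, so that $E\Gamma=1/4$. Since $e^{-\Gamma^2}\ge1-\Gamma$, independence gives

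$$\tfrac34\le\prod_mEe^{-\min(x_m^2,1)}\le\exp\Big\{-(1-e^{-1})\sum_mE\min(x_m^2,1)\Big\}.$$

Hence $\sum_mE\min(x_m^2,1)\le1/2$. Furthermore,

$$\Gamma\ge\sum_mx_mI(x_m>1)\,I(x_l\le1\text{ for all }l\ne m).$$

The last indicator is independent of $x_m$ and has mean at least $P(\Gamma\le1)\ge3/4$. Hence $\sum_mE\{x_mI(x_m>1)\}\le1/3$. Using the Cauchy–Schwarz inequality on $\{x_m\le1\}$ and $b_m\le1$ elsewhere, we get

$$\sum_mE(b_m|y_m-T_m|)\le4\Delta\big(\sqrt\ell+\tfrac13\big)\le\tfrac{16}3\sqrt\ell\,\Delta.$$

As $32\sqrt3/3<19$, this proves (A.1). For $\Delta\le1$, the last assertion follows by taking $\ell=\log(e/\Delta)$, and for $\Delta>1$ it is trivial. ∎

### A.2 Contraction under random pooling

Random grouping was used to study the noise stability of threshold functions by Peres (2004), and noise stability was extended to general product spaces by Blais et al. (2010). The one-variable inequality below is in the spirit of the symmetrization inequalities of Bourgain (1980); see also O'Donnell (2014, Section 10.4).

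**Lemma 1**

*Let the gene-sets be independent, and let $L\ge1$, $J\ge(48L)^2$ and $|f|\le1$. For $k=1,2$,*

$$E\Big[\Big\{\sum_{j=1}^J(H^k_{B_j}f)^2\Big\}^{1/2}\Big]\le2e\sqrt J\Big(\frac{24L}{\sqrt J}\Big)^k\big(\|f\|_1+e^{-L}\big),\tag{A.5}$$

*where the expectation is over both $\mathbf Z$ and the random grouping.*

**Proof**—Put $\alpha=1+1/L$, $\lambda=1/(24L)$ and $\kappa=\lambda\sqrt J\ge2$. Fix $w\in\mathbb C$ with $|w|=\kappa$, and let $\xi$ be Bernoulli with mean $1/J$.

We first show that, for a vector $a$ and a finitely valued mean zero random vector $X$ in a complex Hilbert space,

$$E_X\big(E_\xi|a+w\xi X|^2\big)^{\alpha/2}\le E_X|a+X|^\alpha.\tag{A.6}$$

For $a=0$, this holds because $\lambda\le1$. Otherwise, rescale so that $|a|=1$. Write $\chi=\min(|X|^2,|X|^\alpha)$ and $\beta=J^{-1}\operatorname{Re}\langle a,wX\rangle$. Then $E\beta=0$, $|\beta|\le\lambda|X|$, and

$$Q:=E_\xi|a+w\xi X|^2=1+2\beta+\lambda^2|X|^2.$$

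If $|X|\le1$, concavity gives $Q^{\alpha/2}\le1+\alpha\beta+\lambda^2|X|^2$. If $|X|>1$, then $Q^{\alpha/2}\le(1+\lambda|X|)^\alpha\le1+4\lambda|X|^\alpha$, while $\alpha|\beta|\le2\lambda|X|^\alpha$. In either case,

$$Q^{\alpha/2}\le1+\alpha\beta+6\lambda\chi.\tag{A.7}$$

On $[0,1]$, the function $t\mapsto|a+tX|^\alpha$ has an absolutely continuous derivative. Its second derivative is almost everywhere at least

$$\alpha(\alpha-1)|X|^2(1+|X|)^{\alpha-2}\ge(\alpha-1)\chi/2.$$

Taylor's formula therefore gives

$$|a+X|^\alpha\ge1+\alpha\operatorname{Re}\langle a,X\rangle+(\alpha-1)\chi/4.\tag{A.8}$$

Since $6\lambda=(\alpha-1)/4$, taking expectations in (A.7) and (A.8) proves (A.6).

Next, we apply (A.6) to one gene-set at a time. Let $\xi_1,\dots,\xi_M$ be independent copies of $\xi$, and let $E_m$ integrate out $Z^{(m)}$. For functions of $(\boldsymbol\xi,\mathbf Z)$, define the norm

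$$\|F\|_*=\big\{E_{\mathbf Z}(E_{\boldsymbol\xi}|F|^2)^{\alpha/2}\big\}^{1/\alpha}.$$

Set $G_0=f$ and $G_m=E_mG_{m-1}+w\xi_m(G_{m-1}-E_mG_{m-1})$. With the other genotypes fixed, $G_{m-1}$ is a function of $Z^{(m)}$ with values in the Hilbert space $L_2(\xi_1,\dots,\xi_{m-1})$. Applying (A.6) and integrating over the other genotypes gives $\|G_m\|_*\le\|G_{m-1}\|_*$. Hence $\|G_M\|_*\le\|f\|_\alpha$.

In terms of the Hoeffding decomposition,

$$G_M=\sum_{d=0}^Mw^dF_d,\qquad F_d=\sum_{|A|=d}f_A\prod_{m\in A}\xi_m.$$

The bound on $G_M$ holds on the whole circle $|w|=\kappa$, so Cauchy's coefficient formula yields $\|F_d\|_*\le\kappa^{-d}\|f\|_\alpha$. For $B=\{m:\xi_m=1\}$, we have $H_B^kf=\sum_{d\ge k}F_d$, and therefore $\|H_B^kf\|_*\le2\kappa^{-k}\|f\|_\alpha$.

Each $B_j$ has the same law as $B$. By Jensen's inequality, the left side of (A.5) is at most

$$E_{\mathbf Z}\big\{J\,E_B(H_B^kf)^2\big\}^{1/2}\le2\sqrt J\,\kappa^{-k}\|f\|_\alpha.$$

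Finally, with $x=\|f\|_1+e^{-L}$, we have $\|f\|_\alpha\le x^{1/\alpha}=x\cdot x^{-1/(L+1)}\le ex$. ∎

### A.3 Convergence of the pooled estimator

**Theorem 2**

*Assume that the gene-sets are independent with known distribution $\mu$. Let $p$ be any risk function, let $p^*$ be any AL model, and put $\eta=\|p-p^*\|_1$. Fix stage I estimates of the marginal risks of $p$, with error $\delta$ as in (2). There are absolute constants $c_0$ and $C$ such that, for every $n\ge3$, the estimator defined by (7)–(10) satisfies*

$$E\|\hat p-p\|_1\le C\big\{\omega(\delta)+n^{-1/3}(\log n)^{7/2}+\eta(\log n)^{3/2}\big\}.\tag{A.9}$$

**Proof**—We may assume $\delta\le1$. Write $L=\log n$ and $\rho_t=E\|\hat p_t-p\|_1$. Let $\ell=\min\{L,\log(e/\delta)\}$, with $\ell=L$ if $\delta=0$. Then $1\le\ell\le L$, $\sqrt\ell\,\delta\le\omega(\delta)$ and $e^{1-\ell}\le\delta+e/n$.

We first bound the error of the pooled scores in round $t$. By (5) and (7),

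$$H^1_{B_j}p^*-U_j=\sum_{m\in B_j}(y_m-\hat y_m)+H^1_{B_j}(p^*-p)+H^2_{B_j}(p-\hat p_{t-1}).$$

The variables $y_m-\hat y_m$ are independent and centered. Hence the first terms on the right have total mean square $\delta^2$ when summed over $j$. Because $|H^1_{B_j}p^*|\le1$, passing from $U_j$ to $T_j$ increases each absolute error by at most $1/K$. Define

$$\Delta_t=E_{\mathbf Z}\Big[\Big\{\sum_j(H^1_{B_j}p^*-T_j)^2\Big\}^{1/2}\Big].$$

The new grouping is independent of $\hat p_{t-1}$. For $c_0\ge48^2$, the triangle inequality and Lemma 1 give

$$E\Delta_t\le\delta+\frac{\sqrt J}K+CL\Big(\eta+\frac1n\Big)+\frac{CL^2}{\sqrt J}\Big(\rho_{t-1}+\frac1n\Big).\tag{A.10}$$

Next, apply Theorem 1 to $p^*$, treating the $J$ groups as gene-sets. Round the resulting risk function down to a multiple of $1/K$. Since the link is nondecreasing and $\sum_j\phi_j(T_j)$ takes finitely many values, the rounded function has the form (8). We obtain $q_t\in\mathcal Q_t$ with

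$$\|q_t-p\|_1\le\eta+19\sqrt\ell\,\Delta_t+e^{1-\ell}+1/K.\tag{A.11}$$

We now bound the estimation error. Splitting the integral over $\{\hat p_t>q_t\}$ and $\{q_t>\hat p_t\}$ gives

$$\|\hat p_t-q_t\|_1\le2\{D_t(\hat p_t)+D_t(q_t)\}\le4D_t(q_t)\le4\|q_t-p\|_1+4D_t(p).$$

Consequently,

$$\|\hat p_t-p\|_1\le5\|q_t-p\|_1+4D_t(p).\tag{A.12}$$

Condition on the earlier rounds and the current grouping. This fixes $\mathcal A_t$ and leaves fold $t$ independent. On any $n_0$ subjects, a function (8) is determined by which of $n_0K$ linear inequalities hold in $J(2K+1)+K\le4JK$ real parameters. By Sauer's lemma, $\mathcal Q_t$ has at most $(n_0K+1)^{4JK}$ restrictions to these subjects, and $\mathcal A_t$ has at most the square of that number. Symmetrization and the maximal inequality for finite classes (Devroye and Lugosi 2001, Chapters 2–4) yield

$$ED_t(p)\le2\Big[\frac{2\log\{2(n_0K+1)^{8JK}\}}{n_0}\Big]^{1/2}\le CL\sqrt{\frac{JK}n}.\tag{A.13}$$

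Combining (A.10)–(A.13), we find an absolute constant $C_1$, not depending on $c_0$, such that

$$\rho_t\le\frac{C_1L^{5/2}}{\sqrt J}\Big(\rho_{t-1}+\frac1n\Big)+C_1\Big\{\omega(\delta)+L^{3/2}\Big(\eta+\frac1n\Big)+\frac{\sqrt{LJ}}K+L\sqrt{\frac{JK}n}\Big\}.$$

Choose $c_0=\max(48^2,4C_1^2)$. By (10),

$$\rho_t\le\tfrac12\rho_{t-1}+C\big\{\omega(\delta)+L^{3/2}\eta+L^{7/2}n^{-1/3}\big\}.$$

Since $\rho_0\le1$ and $2^{-t_n}\le1/n$, iterating this inequality proves (A.9). ∎

## B. APPENDIX B: LOWER BOUND DETAILS

**Theorem 3**

*(i) For all $n\ge1$, $\mathcal R(n,0)\ge cn^{-1/3}$, and this holds even with $M=2$.*

*(ii) For all $n\ge1$ and $0<\delta\le1$, $\mathcal R(n,\delta)\ge c\,\omega(\delta)$. Moreover, there are an AL model and stage I estimates with error at most $\delta$ for which every function of $(\hat y_1,\dots,\hat y_M)$ is at $L_1$ distance at least $c\,\omega(\delta)$ from $p$.*

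*(iii) Let the gene-sets be independent and uniform on $D$ genotypes, where $D$ is even and $MD\ge32$. Every estimator based on $N'$ complete records has worst-case expected $L_1$ error at least $c\min\{1,\sqrt{MD/N'}\}$ over additive logistic models.*

As $\mathcal R(n,\delta)$ is nondecreasing in $\delta$, parts (i) and (ii) give the lower bound in (12).

**Proof**—For (i), let $K=\lceil n^{1/3}\rceil$. Let $Z^{(1)},Z^{(2)}$ be uniform on $\{0,\dots,2K-1\}$, and put $S=Z^{(1)}+Z^{(2)}$. For $\sigma=(\sigma_0,\dots,\sigma_{K-1})\in\{-1,1\}^K$, define $v_\sigma(2k)=-v_\sigma(2k+1)=\sigma_k/(16K)$ and

$$p_\sigma=\frac14+\frac S{8K}+v_\sigma(S\bmod2K).$$

This is a nondecreasing function of $S$ with values in $[3/16,13/16]$, so it is an AL model. Given either genotype, $S\bmod2K$ is uniform. Since $v_\sigma$ sums to zero, the marginal risks do not depend on $\sigma$.

Changing $\sigma_k$ alters $p_\sigma$ by $1/(8K)$ on an event of probability $1/K$, and these $K$ events are disjoint. The Kullback–Leibler divergence between the two laws of the tuning sample is at most

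$$\frac nK\cdot\frac{(8K)^{-2}}{(3/16)(13/16)}=\frac{4n}{39K^3}<\frac12.$$

By Pinsker's inequality, their total variation distance is at most $1/2$. Assouad's argument (Tsybakov 2009, Chapter 2) then bounds the average error over $\sigma$ below by $K\cdot(16K^2)^{-1}\cdot\frac12=1/(32K)$.

For (ii), put $\delta_j=2^{-j}\sqrt{j/2}$, and let $M$ be the smallest $j\ge1$ with $\delta_j\le\delta$. Since $\delta_1>1/3$ and $\delta_j\ge\delta_{j-1}/2$, we have $\delta_M\ge\delta/3$. Also $\log(e/\delta)\le\log(e/\delta_M)\le3M$. Therefore

$$M2^{-M}=\sqrt{2M}\,\delta_M\ge c\,\omega(\delta).\tag{B.1}$$

Each gene-set has a reference genotype, of probability $1/2$ and effect $0$, and $2n$ equally likely variants arranged in $n$ pairs. In each pair, one variant has effect $1$ and the other has effect $2$. These assignments are made by independent fair coins. Take $g(s)=I(s\ge2)$.

The marginal risk of the reference genotype does not depend on the coins. That of a variant is $1-2^{1-M}$ or $1$. Let $\hat r_m$ be exact at the reference genotype and equal to $1-2^{-M}$ at every variant. These estimates do not depend on the coins, and their error (2) is $\delta_M\le\delta$.

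With probability $M2^{-M}$, a new subject carries exactly one variant. The risk is then $0$ or $1$, according to the coin for that pair. With probability at least $1/2$, the pair does not occur in the tuning sample, and its coin is then independent of everything the procedure sees. The average error of any procedure is thus at least $M2^{-M}/4$.

For fixed coins, the scores $\hat y_m$ reveal at most which gene-sets carry a variant. Given that exactly one specified gene-set does, $p$ is equally likely to be $0$ or $1$. Every function of the scores therefore has error at least $M2^{-M}/2$. Both assertions now follow from (B.1).

For (iii), we use a standard Fano argument. Write $Z^{(m)}=(k_m,\varepsilon_m)$, with $k_m$ uniform on $\{1,\dots,D/2\}$ and $\varepsilon_m$ an independent fair sign. Let $d=MD/2\ge16$. For $\sigma\in\{-1,1\}^d$, set

$$W_\sigma=M^{-1/2}\sum_m\sigma_{m,k_m}\varepsilon_m,\qquad\operatorname{logit}p_\sigma=\theta W_\sigma,\qquad\theta^2=\min\{1,d/(4N')\}.$$

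By the Gilbert–Varshamov bound, there are at least $e^{d/8}$ vectors $\sigma$ at pairwise Hamming distance at least $d/4$. For any two of them, $E(W_\sigma-W_{\sigma'})^2\ge1$ and $E(W_\sigma-W_{\sigma'})^4\le48$. The Paley–Zygmund inequality gives $P(|W_\sigma-W_{\sigma'}|\ge1/2)\ge c$.

Since $EW_\sigma^2=1$, Chebyshev's inequality shows that both $|W_\sigma|$ and $|W_{\sigma'}|$ are bounded by an absolute constant on at least half of this event. Hence $\|p_\sigma-p_{\sigma'}\|_1\ge c\theta$.

The divergence of each $N'$-sample law from the law with constant risk $1/2$ is at most $N'\theta^2/8\le d/32$. By Fano's inequality, any rule for identifying $\sigma$ fails with average probability at least $1-(d/32+\log2)/(d/8)>1/3$. The worst-case expected $L_1$ error is therefore at least $c\theta$. ∎
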